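\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}

\begin{document}

\title{Sum by Parts to Pick the Right Node:\\ A Short Proof of the Offloading Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discounted upper-confidence bound (UCB) policies let a fog node learn where to send its tasks when processing speeds change abruptly and feedback comes late. Zhu, Liu, Jin, and Luo bounded the expected number of tasks that such a policy sends to a non-optimal node. Their proof rests on a self-normalized deviation inequality. In this paper, we obtain the same bound, with slightly better constants, from Hoeffding's lemma alone. A first-in first-out queue makes the discount weights monotone, so summation by parts turns the estimation error into unweighted sums. One use of the Cauchy--Schwarz inequality then handles both the noise and the outdated samples. The argument remains valid when the completion times and the queue lengths depend on the samples.
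\end{abstract}

\section{Introduction}

A device in a fog-enabled network can shorten its latency by handing tasks to its neighbors. However, the speed of a neighbor is revealed only by using it, the report comes only when the task is done, and the speed may change without notice. Zhu, Liu, Jin, and Luo \cite{ZLJL} modeled this as a non-stationary bandit problem with delayed feedback and proposed the algorithm TOD (Task Offloading with Discounted-UCB). Their main result, \cite[Proposition~1]{ZLJL}, bounds the expected number of wrong decisions. Their other guarantees are deduced from it.

The proof in \cite{ZLJL} adapts the analysis of discounted UCB by Garivier and Moulines \cite{GM}, which is the closest earlier work. It counts the rarely sampled rounds block by block and estimates the bias separately. It then controls the noise with a self-normalized inequality, which is proved in \cite{GM} by peeling over the range of the discounted sample size. Later analyses of discounted policies follow the same route, e.g.\ \cite{WS,QWZ}. For linear bandits, Gaussian mixtures of supermartingales take the place of peeling \cite{RVC,WZZ}; see \cite{Wu} for the range of validity of that method.

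These inequalities require the weight of a sample to be fixed before the sample is drawn. In TOD, the weight depends on when the task finishes, and both the best node and the coefficients of the estimate depend on the current queues. The proof in \cite{ZLJL} treats these quantities as given. Its last step also omits a factor $1/\log(1+4\sqrt{1-1/(2\xi)})$, which appears in \cite{GM} and is unbounded as the exploration constant $\xi$ approaches $1/2$.

This paper gives a shorter proof that avoids these issues. Firstly, we replace the self-normalized inequality and the bias estimate by one elementary lemma, which covers all nodes at once and allows random weights. Secondly, we replace the block counting by a telescoping sum. The only result we import is Hoeffding's lemma \cite{Hoeffding}.

The individual devices are known. The comparison of confidence bounds is that of \cite{ACF}, and discarding a window after each breakpoint follows \cite{GM,ZLJL}. Summation by parts, followed by Jensen's inequality, was used by Yang, Yang, and Zhang \cite{YYZ} to pass from interval regret to discounted regret in online convex optimization. Adding a small slack so that tail bounds can be summed over all sample sizes is standard \cite[Ch.~8]{LS}. Our telescoping sum is a scalar relative of the weighted potential arguments in \cite{RVC,WZZ}. Our contribution is to combine them with the queue discipline so as to recover the exact bound for TOD.

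Section~\ref{Sec:Model} sets up the model. Section~\ref{Sec:Alg} recalls TOD and states the guarantees, and Section~\ref{Sec:Con} concludes. The Appendix contains the main proof. Since the algorithm is unchanged, the simulations in \cite{ZLJL} are not repeated.

\noindent{\it Notations}: We write $x^+:=\max\{x,0\}$, $|\mathcal A|$ for the size of a set, and $\mathds 1\{\cdot\}$ for an indicator. Logarithms without a subscript are natural. Slots and tasks are indexed by positive integers.

\section{System Model}\label{Sec:Model}

\subsection{Network Model}

There are $K$ nodes. In slot $t$, a task of $L_t$ bits is assigned to a node $I_t$, and its report arrives at time $\tau_t$. The latency of this task at node $j$ would be
\begin{equation}
U_t(j):=L_t\,d(j)+Q_t(j)W_t(j)+L_tP_t(j).
\end{equation}
Here $d(j)$ is the known transmission time per bit and $Q_t(j)$ is the known queue length. The waiting time $W_t(j)$ and the processing time $P_t(j)$ per bit are random. All these quantities are nonnegative. The report reveals the samples $W_t(I_t)$ and $P_t(I_t)$.

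Let $D$ denote the maximal latency, written $\tau_{\max}$ in \cite{ZLJL}. Let $(\F_t)$ be a filtration such that $I_t$, $L_t$, all $Q_t(j)$, and the samples of the earlier tasks are $\F_t$-measurable. We work with the model of \cite{ZLJL} in the following form.
\begin{itemize}
\item AS-1: The means $\mu^W_t(j):=\E[W_t(j)\mid\F_t]$ and $\mu^P_t(j):=\E[P_t(j)\mid\F_t]$ are non-random. A slot $s$ is a breakpoint if some mean changes between $s$ and $s+1$. There are $\Upsilon_T$ breakpoints $s<T$.
\item AS-2: We have $s<\tau_s\le s+D$. Each queue is first-in first-out (FIFO), so $\tau_s\le\tau_{s'}$ whenever $s<s'$ and $I_s=I_{s'}$.
\item AS-3: There are constants with $W_t(j)\le W_{\max}(j)$, $P_t(j)\le P_{\max}(j)$, and
\[
L_t\,d(j)+Q_t(j)W_{\max}(j)+L_tP_{\max}(j)\le D .
\]
\end{itemize}
The report times and the queue lengths may otherwise depend on the samples in any way.

AS-3 makes explicit a boundedness condition that \cite{ZLJL} uses without listing it. Both the bias estimate and the deviation estimate there need an old sample, evaluated with the present $Q_t(j)$ and $L_t$, to give a latency in $[0,D]$. The Appendix ends by showing that this weaker condition suffices when $Q_t(j)$ and $L_t$ are treated as given, as in that proof. It also shows when the FIFO order can be dropped.

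\subsection{Problem Formulation}

The expected latency of task $t$ at node $j$ is
\begin{equation}
\mu_t(j):=L_t\,d(j)+Q_t(j)\mu^W_t(j)+L_t\mu^P_t(j)\in[0,D].
\end{equation}
Let $i_t^*$ minimize it, and let $g_t(j):=\mu_t(j)-\mu_t(i_t^*)$. The quantity studied in \cite{ZLJL} is
\[
\tilde N_T(i):=\sum_{t=1}^T\mathds 1\{I_t=i\ne i_t^*\},
\]
and its bound involves the gap
\[
\Delta\mu_T(i):=\min\{g_t(i): t\le T,\ i_t^*\neq i\}.
\]
If this minimum is random, $\Delta\mu_T(i)$ stands for any constant that bounds it from below. For $0<\Delta\le D$, we will bound
\begin{equation}
M_T(i,\Delta):=\sum_{t=1}^T\mathds 1\{I_t=i,\ g_t(i)\ge\Delta\},
\end{equation}
which is at least $\tilde N_T(i)$ when $\Delta=\Delta\mu_T(i)$.

\section{Offloading Algorithm and Its Guarantees}\label{Sec:Alg}

\subsection{Task Offloading with Discounted-UCB}

Fix a discount factor $\gamma\in(0,1)$ and put $h:=1/(1-\gamma)$. In slot $t$, TOD gives task $s<t$ the weight
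\[
w_{t,s}:=\gamma^{t-\tau_s}\mathds 1\{\tau_s\le t\}.
\]
The total weight of node $j$ is $N_t(j):=\sum_{s<t:\,I_s=j}w_{t,s}$, and $n_t:=\sum_jN_t(j)$. Let $\bar W_t(j)$ and $\bar P_t(j)$ be the weighted averages of the samples from node $j$. The estimated latency and the exploration bonus are
\begin{align}
\bar\mu_t(j)&:=L_t\,d(j)+Q_t(j)\bar W_t(j)+L_t\bar P_t(j),\\
c_t(j)&:=2D\sqrt{\xi\log n_t/N_t(j)}.
\end{align}
TOD takes $I_t=t$ for $t\le K$. Afterwards, $I_t$ minimizes $\bar\mu_t(j)-c_t(j)$, where this index is $-\infty$ if $N_t(j)=0$. Any rule may be used while $n_t\le1$.

By AS-2, the weights satisfy
\begin{equation}\label{Eq:Weights}
\gamma^{t-s}\mathds 1\{s\le t-D\}\le w_{t,s}\le\gamma^{t-s-D}.
\end{equation}
In particular, $n_t\le h\gamma^{-D}$ for all $t$.

\subsection{Performance Analysis}

For $0<\Delta\le D$, define $\delta:=\Delta/D$ and
\begin{equation*}
\ell:=\xi\log(h\gamma^{-D}),\quad A:=\frac{16\ell}{\delta^2},\quad H:=D+\log_\gamma\frac{\ell}{h}.
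\end{equation*}

\begin{pro}\label{Pro:Main}
Let $\xi>1/2$ and $h>e$. For every node $i$,
\begin{equation}\label{Eq:Main}
\E[M_T(i,\Delta)]\le 1+\frac{eT}{h}(A+D)+\Upsilon_TH^++2h.
\end{equation}
In particular, if $\gamma^{D}(1-\gamma^{h})h>e$, then
\begin{equation}\label{Eq:Source}
\E[\tilde N_T(i)]\le 1+T(1-\gamma)B(\gamma)+\Upsilon_TC(\gamma)^++\frac{2}{1-\gamma},
\end{equation}
where
\begin{align*}
C(\gamma):={}&\log_\gamma\big((1-\gamma)\xi\log n_K\big)+D,\\
B(\gamma):={}&\Big(\frac{-16D^2\xi\log[\gamma^{D}(1-\gamma)]}{(\Delta\mu_T(i))^2}+D\Big)\\
&\cdot\frac{\lceil T(1-\gamma)\rceil}{T(1-\gamma)}\gamma^{-\frac1{1-\gamma}}+\frac{2}{\gamma^{D}}\log\frac{\gamma^{D}}{1-\gamma}.
\end{align*}
\end{pro}

Inequality (\ref{Eq:Source}) is \cite[Proposition~1]{ZLJL}. There, $C(\gamma)$ is a number of tasks and is thus tacitly nonnegative.\footnote{The positive part cannot be omitted. Take $\xi=h$, $n_K\ge3$, and a breakpoint in every slot, with $D$ and the gap fixed. Then $-C(\gamma)$ is at least of order $h$ while $B(\gamma)/h=\mathcal O(\log h)$, so the right side would be negative for large $h$ and $T$. If $n_K\le1$, we read $C(\gamma)$ as $+\infty$.}

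The bound (\ref{Eq:Main}) is proved in the Appendix. To deduce (\ref{Eq:Source}), take $\Delta=\Delta\mu_T(i)$; a zero gap makes the claim trivial. The condition on $\gamma$ gives $h>\gamma^Dh>e$, so the last term of $B(\gamma)$ is positive. Since $\gamma^{-h}\ge e$, we get $B(\gamma)\ge e(A+D)$. Finally, $\xi\log n_K\le\ell$ gives $C(\gamma)\ge H$ for every realization of $n_K$.

The two asymptotic results of \cite{ZLJL} follow. Keep $K$, $D$, and $\xi>1/2$ fixed, replace $\Upsilon_T$ by $1$ if it is zero, and use the tuning of \cite{ZLJL}:
\begin{equation}\label{Eq:Gamma}
\gamma=1-(4D)^{-1}\sqrt{\Upsilon_T/T}.
\end{equation}

\begin{pro}\label{Pro:Order}
Let $\Upsilon_T=\mathcal O(T^\beta)$ with $\beta\in[0,1)$. For each fixed $\Delta$,
\[
\E[M_T(i,\Delta)]=\mathcal O\big(\sqrt{T\Upsilon_T}\log T\big).
\]
The same holds for $\E[\tilde N_T(i)]$ if $\Delta\mu_T(i)$ is bounded away from zero.
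\end{pro}
\begin{proof}
Here $h=4D\sqrt{T/\Upsilon_T}\to\infty$. Thus $A=\mathcal O(\log T)$ and $H^+=\mathcal O(h\log T)$. Substitute these into (\ref{Eq:Main}).
\end{proof}

The pseudo-regret is the non-random sequence
\[
\zeta_T:=\frac1T\,\E\sum_{t=1}^T\big(U_t(I_t)-\mu_t(i_t^*)\big).
\]
Its convergence needs no assumption on the gaps.

\begin{pro}\label{Pro:Regret}
If $\Upsilon_T=\mathcal O(T^\beta)$ with $\beta\in[0,1)$, then $\zeta_T\to0$.
\end{pro}
\begin{proof}
By AS-1, $T\zeta_T=\E\sum_{t\le T}g_t(I_t)$. Hence
\[
0\le\zeta_T\le\Delta+\frac DT\sum_{i=1}^K\E[M_T(i,\Delta)].
\]
Let $T\to\infty$ using Proposition~\ref{Pro:Order}, and then let $\Delta\to0$.
\end{proof}

\section{Conclusion}\label{Sec:Con}

We have proved the performance guarantees of TOD without a self-normalized inequality. Because reports from a FIFO queue come back in order, a discounted sum of samples is a mixture of plain sums over consecutive tasks. Controlling these plain sums controls every node at once, however the weights and the queue lengths depend on the data.

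\section{Appendix}

We prove (\ref{Eq:Main}) in Sections A--C below. Section D discusses the assumptions and is not needed for the proof.

\subsection{Elementary Bounds}

If $e(A+D)\ge h$, the right side of (\ref{Eq:Main}) exceeds $T$. So assume $A+D<h/e$. Since $A\ge16\ell>8\log h$, we have $h/\log h>8e>100/\log100$, and $h>e$ then forces $h>100$. Consequently
\[
2.3<\ell<h,\qquad A>36/\delta^2,\qquad \lceil D\rceil<h/e,
\]
and $\gamma^{\lceil D\rceil}\ge1-\lceil D\rceil/h>1-1/e$. From $\log(1/\gamma)\ge1/h$ and $D<h\log\ell$, we obtain
\begin{equation}\label{Eq:H}
0<H\le D+h\log(h/\ell)\le h\log h .
\end{equation}

Summing the upper bound in (\ref{Eq:Weights}) gives
\begin{equation}\label{Eq:Old}
\sum_{s\le t-H}w_{t,s}\le h\gamma^{H-D}=\ell .
\end{equation}
For $t>2h$, summing the lower bound gives
\[
n_t\ge h(\gamma^{\lceil D\rceil}-\gamma^t)>h(1-e^{-1}-e^{-2})>0.49h .
\]
Thus $n_t^4>5h^3>h^3\gamma^{-D}$. As $\xi>1/2$, it follows that $\ell+\log h\le\xi\log(h^3\gamma^{-D})\le4\xi\log n_t$. Together with $\xi\log n_t\le\ell$, this shows that for $t>2h$ and $N_t(j)>0$,
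\begin{equation}\label{Eq:Bonus}
D\sqrt{\frac{\ell+\log h}{N_t(j)}}\le c_t(j)\le2D\sqrt{\frac{\ell}{N_t(j)}} .
\end{equation}

\subsection{Estimation Error}

We use Hoeffding's lemma \cite{Hoeffding}: if $x\in[0,1]$, $\F$ is a $\sigma$-field, and $\lambda\in\mathbb R$, then $\E[e^{\lambda(x-\E[x\mid\F])}\mid\F]\le e^{\lambda^2/8}$.

\begin{lem}\label{Lem:Est}
Fix $t$ and $\varepsilon>0$. For $s<t$, let $x_s\in[0,1]$ be $\F_{s+1}$-measurable. Suppose there are constants $m(j)\in[0,1]$ with $\E[x_s\mid\F_s]=m(I_s)$ for $t-H<s<t$. Then, with probability at least $1-1/(4h\varepsilon^2)$, every node $j$ satisfies
\begin{equation*}
\Big|\sum_{s<t:\,I_s=j}\!\!w_{t,s}\big(x_s-m(j)\big)\Big|\le\sqrt{(\ell+\log h)N_t(j)}+\varepsilon N_t(j).
\end{equation*}
\end{lem}

\begin{proof}
Put $z_s:=x_s-m(I_s)$, and call task $s$ recent if $t-H<s<t$. For a recent $s$ and $k\ge1$, let
\[
S_{s,k}:=\sum_{r=s}^{t-1}\chi_rz_r,
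\]
where $\chi_r$ indicates that $r$ is among the first $k$ tasks from $s$ onward that go to node $I_s$. Each $\chi_r$ is $\F_r$-measurable, so Hoeffding's lemma gives $\E\exp(\lambda S_{s,k}-\lambda^2\sum_r\chi_r/8)\le1$. Since $\sum_r\chi_r\le k$, Markov's inequality with $\lambda=\pm4y/k$ yields $\mathbb P(|S_{s,k}|>y)\le2e^{-2y^2/k}$ for $y>0$. There are fewer than $H$ recent tasks. By a union bound and (\ref{Eq:H}), the event
\begin{equation}\label{Eq:Runs}
|S_{s,k}|\le\sqrt{k\log h}+\varepsilon k\quad\text{for all recent $s$ and all $k$}
\end{equation}
fails with probability at most
\[
\frac{2H}{h^2}\int_0^\infty e^{-4\varepsilon\sqrt{u\log h}}\,du=\frac{2H}{h^2}\cdot\frac{1}{8\varepsilon^2\log h}\le\frac1{4h\varepsilon^2}.
\]

The rest is deterministic. Assume (\ref{Eq:Runs}) and fix $j$. Let $s_1<\dots<s_q$ be the recent tasks of node $j$ that have been reported by time $t$. By the FIFO order, they are consecutive tasks of node $j$ and their weights are nondecreasing. Let $p_1:=w_{t,s_1}$, $p_r:=w_{t,s_r}-w_{t,s_{r-1}}\ge0$ for $r>1$, and $k_r:=q-r+1$. Summation by parts gives
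\[
\sum_rw_{t,s_r}z_{s_r}=\sum_rp_rS_{s_r,k_r},\qquad \sum_rw_{t,s_r}=\sum_rp_rk_r,
\]
and $\sum_rp_r\le1$. Let $b$ be the total weight of the other tasks of node $j$. Then $b+\sum_rp_rk_r=N_t(j)$, and $b\le\ell$ by (\ref{Eq:Old}). Since $|z_s|\le1$, the sum to be bounded is at most
\[
b+\sum_rp_r\sqrt{k_r\log h}+\varepsilon N_t(j)
\]
in absolute value. By the Cauchy--Schwarz inequality, the first two terms add up to at most
\[
\sqrt{b+\textstyle\sum_rp_r\log h}\ \sqrt{b+\textstyle\sum_rp_rk_r}\le\sqrt{(\ell+\log h)N_t(j)}.\qedhere
\]
\end{proof}

\subsection{Counting the Wrong Decisions}

Call slot $t$ quiet if $t>2h$ and no breakpoint lies in $(t-H,t)$. At most $2h+\Upsilon_TH$ of the first $T$ slots are not quiet.

For a quiet $t$, apply Lemma~\ref{Lem:Est} with $\varepsilon=\delta/8$ to the sequences $W_s(I_s)/W_{\max}(I_s)$ and $P_s(I_s)/P_{\max}(I_s)$, where $0/0:=0$. By AS-3 and (\ref{Eq:Bonus}), except with probability $32/(h\delta^2)$,
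\begin{equation}\label{Eq:Good}
|\bar\mu_t(j)-\mu_t(j)|\le c_t(j)+\Delta/8\quad\text{whenever }N_t(j)>0 .
\end{equation}

Let $J$ be the set of quiet slots $t\in(K,T]$ in which (\ref{Eq:Good}) holds, $I_t=i$, and $g_t(i)\ge\Delta$. Take $t\in J$ with $N_t(i)>0$. Since TOD chose node $i$, we also have $N_t(i_t^*)>0$, and
\begin{align*}
\mu_t(i)-2c_t(i)-\Delta/8&\le\bar\mu_t(i)-c_t(i)\\
&\le\bar\mu_t(i_t^*)-c_t(i_t^*)\le\mu_t(i_t^*)+\Delta/8 .
\end{align*}
Hence $c_t(i)\ge3\Delta/8$. By (\ref{Eq:Bonus}), $N_t(i)\le16A/9$ for all $t\in J$.

To count $J$, put $V_t:=\sum_{s\in J,\,s\le t}\gamma^{t-s}$. For $t\in J$, the terms with $s\le t-D$ sum to at most $N_t(i)$ by (\ref{Eq:Weights}), and there are at most $\lceil D\rceil$ other terms. For $t\notin J$, we have $V_t=\gamma V_{t-1}$. Therefore $V_t\le16A/9+D+1$ for all $t$, and $V_t=0$ for $t\le2h$. Summing $\mathds 1\{t\in J\}=V_t-\gamma V_{t-1}$ gives
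\begin{equation}\label{Eq:Count}
|J|=V_T+\frac1h\sum_{2h<t<T}V_t\le\frac Th\Big(\frac{16A}9+D+1\Big).
\end{equation}

Every slot counted by $M_T(i,\Delta)$ is the initial slot $t=i$, is not quiet, violates (\ref{Eq:Good}), or lies in $J$. Thus
\[
\E[M_T(i,\Delta)]\le1+2h+\Upsilon_TH+\frac Th\Big(\frac{32}{\delta^2}+\frac{16A}{9}+D+1\Big).
\]
Finally, $32/\delta^2+1\le33/\delta^2<11A/12$, and $11/12+16/9=97/36<e$. This proves (\ref{Eq:Main}). \hfill$\square$

\subsection{Other Readings of the Model}

The box constraint in AS-3 serves only to derive (\ref{Eq:Good}), and the FIFO order is used only in Lemma~\ref{Lem:Est}. Both can be relaxed.

\emph{1) Given queue and task lengths.} Suppose that $Q_t(j)$ and $L_t$ are non-random. In place of AS-3, assume only that
\[
L_t\,d(j)+Q_t(j)W_s(j)+L_tP_s(j)\le D\quad\text{for all } s\le t .
\]
For fixed $t$, let $Dx_s$ be the left side with $j=I_s$. A single application of Lemma~\ref{Lem:Est}, with $m(j)=\mu_t(j)/D$, gives (\ref{Eq:Good}).

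\emph{2) Given report times.} Suppose in addition that the $\tau_s$ are non-random and that the samples are independent across slots. Then Proposition~\ref{Pro:Main} holds without the FIFO order. List the recent tasks by report time, breaking ties by index, and form the sums $S_{s,k}$ along this list. The decision $I_s$ depends only on samples with $\tau_r\le s<\tau_s$, so the $z_s$ are still martingale differences in the order of reporting. The reported tasks form an initial segment of the list and have nondecreasing weights. The proof of Lemma~\ref{Lem:Est} therefore applies unchanged.

\emph{3) Arbitrary bounded report times.} If $h\ge35e^{4\lceil D\rceil}$, then Proposition~\ref{Pro:Main} holds without the FIFO order even when the report times depend on the samples. In the summation by parts, use the lower bounds in (\ref{Eq:Weights}) as the weights. They are positive and increasing on an initial segment of the tasks, and zero afterwards. The total weight left over is at most $h(1-\gamma^D)+\lceil D\rceil\le2\lceil D\rceil$, and we add it to $b$. This replaces $\ell$ by $\ell+2\lceil D\rceil$ in Lemma~\ref{Lem:Est}. The left inequality of (\ref{Eq:Bonus}) survives the same replacement, because now $n_t^4>(0.49h)^4>h^3\gamma^{-D}e^{4\lceil D\rceil}$. Since $h\to\infty$ under (\ref{Eq:Gamma}), Propositions~\ref{Pro:Order} and~\ref{Pro:Regret} never need the FIFO order.

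\end{document}
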